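# Minimax Rates for Proxy-Based Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to adapt a predictor when the distribution of a continuous, unobserved confounder changes between domains. Tsai et al. (2024) showed that a proxy and a mediating concept identify the target predictor through a bridge function. This function solves an ill-posed equation with an unknown operator, and it has been unclear how much of the ill-posedness the predictor inherits. Under Sobolev-type link conditions, we find the minimax exponents in both the labeled and the unlabeled sample size, for every smoothness of the outcome and of the shift. The number of labels required does not depend on the quality of the proxy. For smooth shifts, adaptation attains the rate of supervised learning with target labels whenever a bridge function exists, and a polynomial rate when none exists. Under Gaussian noise, adaptation has a polynomial rate while recovery of the latent regression has at best a logarithmic one. A single estimator attains all of these rates, without target labels and without knowing any smoothness or ill-posedness parameter.

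## 1 Introduction

Under *latent shift*, two domains differ only in the distribution of an unobserved variable $U$ that confounds the covariates $X$ and the label $Y$ (Alabdulmohsin et al., 2023). Neither $P(Y\mid X)$ nor $P(X\mid Y)$ is preserved, so the classical reweighting corrections fail.

Tsai et al. (2024) showed that the target predictor $\mathbb E_q[Y\mid x]$ is still identified, even for continuous $U$, if both domains record a proxy $W$ of $U$ and a concept $C$ that mediates the effect of $X$ on $Y$. Their method fits a *bridge function* of $(W,C)$ in the source and averages it in the target. They argue that bypassing the confounder is better than recovering it. In several of their experiments, the adapted predictor comes close to an oracle trained on target labels.

Identification does not explain these findings. When $U$ is continuous, the bridge function solves an integral equation of the first kind and can be learned only slowly. The residual of that equation can be made small quickly, but only in the source domain. Adaptation passes the fitted bridge through a second unknown operator, which may expose the errors that the first one hides. This leaves three questions. Is adaptation easier than recovering latent quantities? How many labels does it need? What happens when the proxy is so noisy that no bridge function exists?

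**Contributions.** Let $a$ and $b$ be the orders to which $X$ and $W$ smooth the confounder, and let $d$ be the dimension. Let $s$ be the smoothness of the outcome in $U$, and $t$ that of the shift. We use $n$ labeled source observations and $N\ge n$ unlabeled observations from each domain. Theorem 4.1 shows that the minimax excess risk in the target is

$$
\rho(n,N)=\underbrace{n^{-\frac{2(a+s)}{2(a+s)+d}}}_{\rho_1}+\underbrace{n^{-\frac{s+t}{s+a}}}_{\rho_2}+\underbrace{N^{-\frac{2(a+t)}{2(a+t)+d}}}_{\rho_3}+\underbrace{N^{-\frac{2(s+\min\{a,t\})}{2(a+b)+d}}}_{\rho_4},
\tag{1.1}
$$

up to factors $N^{o(1)}$. The proxy order $b$ enters only through $N$, so a poor proxy costs unlabeled data and no labels.

From (1.1) we derive when target labels cannot improve the rate (Corollary 4.2). We also separate adaptation from estimation of the bridge function and of the latent regression (Corollary 4.3). For Gaussian-type noise with variances $\sigma_X^2,\sigma_W^2$ and band-limited shifts, the minimax exponent at $n=N$ is $\sigma_X^2/(\sigma_X^2+\sigma_W^2)$, with no regularity assumed of the outcome (Theorem 4.4).

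## 2 Related Work

**Latent shift.** We work in the concept bottleneck model of Tsai et al. (2024), which extends the discrete model of Alabdulmohsin et al. (2023). Their kernel estimator comes without a rate. Prashant et al. (2025) and Rahiminasab et al. (2026) study identification with less side information or with imperfect proxies. Iglesias-Alonso et al. (2025) prove asymptotic normality for transferred causal effects with a discrete confounder. Rates are known under covariate shift (Kpotufe and Martinet, 2021; Ma et al., 2023) and continuous label shift (Liu and Guo, 2026). We know of no earlier minimax result for the target predictor in the model of Tsai et al.

**Proximal inference and inverse problems.** Bridge functions are due to Miao et al. (2018). Mastouri et al. (2021) and Singh (2020) give upper bounds for kernel estimators, assuming that the bridge exists and is smooth. Singh also reweights an invariant bridge to new populations. Our link conditions follow the theory of instrumental regression (Hall and Horowitz, 2005; Chen and Reiss, 2011; Meunier et al., 2024) and of inverse problems with noisy operators (Hoffmann and Reiss, 2008).

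It is known that residuals (Dikkala et al., 2020) and regular linear functionals (Breunig and Johannes, 2016; Bennett et al., 2023) can escape ill-posedness. Our estimand is a whole function. It is defined by two unknown operators, which are coupled through multiplication by a latent density ratio.

**Techniques.** Our selection rule is that of Goldenshluger and Lepski (2011). We invert a matrix through a Neumann series with independent factors, a device used by Agarwal et al. (2017). The hardest lower bound reduces adaptation to spin synchronization and applies information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

## 3 Problem Framework

Let $P$ and $Q$ be the source and target distributions, with densities $p$ and $q$. The label lies in $[0,1]$, the concept lies in a finite set $\mathcal C$, and $U$ lies in an arbitrary unknown space.

**Assumption 3.1 (Concept bottleneck).** The law of $(X,C,W,Y)$ given $U$ is the same under $P$ and $Q$, the ratio $r=\mathrm dQ_U/\mathrm dP_U$ exists, and
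$$Y\perp X\mid (U,C),\qquad W\perp (X,C)\mid U .$$

As in Tsai et al. (2024), the proxy may affect the label directly.

**Data and risk.** We observe three independent i.i.d. samples: $n$ copies of $(X,C,W,Y)\sim P$, $N$ copies of $(X,C,W)\sim P$, and $N$ copies of $(X,C,W)\sim Q$. Here $2\le n\le N$. The estimand is $\eta(x)=\mathbb E_q[Y\mid x]$. The risk $\mathbb E\int(\hat\eta-\eta)^2\,\mathrm dQ_X$ is the excess squared error in the target.

**Smoothness scales.** Fix probability measures $\mu_X,\mu_W$, relative to which densities are taken. Fix orthonormal bases $(\varphi_i)$ of $L^2(\mu_X)$ and $(\psi_i)$ of $L^2(\mu_W)$ with $\varphi_1=\psi_1=1$, and weights $1=\lambda_1\le\lambda_2\le\cdots$. We require, for all $D,z\ge1$,

$$
\sup_x\sum_{i\le D}\varphi_i(x)^2\le L_0D,\qquad \sup_w\sum_{i\le D}\psi_i(w)^2\le L_0D,\qquad \#\{i:\lambda_i\le z\}\le L_0z^d. \tag{3.1}
$$

For a function $v$ with coefficients $v_i$, put $\|v\|_\sigma^2=\sum_i\lambda_i^{2\sigma}v_i^2$, and let $H^\sigma$ be the corresponding Hilbert space. The standard choice is $\lambda_i=i^{1/d}$ with Fourier or sufficiently regular wavelet bases on the $d$-torus. This gives the Sobolev spaces.

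**Operators.** Define the latent regression $f_c(u)=\mathbb E[Y\mid u,c]$ and the operators
$$
(A_cg)(x)=\int g(u)\,p(x,c\mid u)\,\mathrm dP(u),\qquad (Bh)(u)=\mathbb E[h(W)\mid u],\qquad Rg=rg .
$$
Write $1_c$ for the indicator of $C=c$. For bounded $\varphi$ and $h$, Assumption 3.1 gives

$$
\begin{gathered}
\mathbb E_p[1_c\,\varphi(X)Y]=\langle \varphi,A_cf_c\rangle,\qquad
\mathbb E_p[1_c\,\varphi(X)h(W)]=\langle \varphi,A_cBh\rangle,\\
\mathbb E_q[1_c\,\varphi(X)h(W)]=\langle \varphi,A_cRBh\rangle,\qquad
\eta=\frac{\sum_cA_cRf_c}{\sum_cA_cR1}.
\end{gathered}\tag{3.2}
$$

A bridge function is a solution of $A_cBh=A_cf_c$. The next assumption is a quantitative form of completeness.

**Assumption 3.2 (Degrees of ill-posedness).** There is an orthonormal basis of $L^2(P_U)$, defining norms $\|\cdot\|_\sigma$ on functions of $U$, such that the following holds for all $\sigma\in[-a,s]$. For every $c$ and $g\in L^2(P_U)$,
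$$L^{-1}\|g\|_\sigma\le\|A_cg\|_{\sigma+a}\le L\|g\|_\sigma .$$
Moreover, $B$ extends to an isomorphism $H^{\sigma-b}\to H^{\sigma}$ with $\|B\|,\|B^{-1}\|\le L$.

**Assumption 3.3 (Regularity).** In the same norms, $\|f_c\|_s\le L$ for all $c$, and $\|rg\|_\sigma\le L\|g\|_\sigma$ for all $g$ and $0\le\sigma\le t$. In addition, $p(x,c,w)\le L$ and $q(x)\ge 1/L$.

Let $\mathcal M$ be the class of models satisfying Assumptions 3.1–3.3. The latent space, its basis, and all three operators are unknown. A square-integrable bridge function exists throughout $\mathcal M$ if $s\ge b$, and need not exist if $s<b$. The case $t=0$ allows every shift with $r\le L$. The case $s=0$ allows every latent regression.

**Example 3.1.** Let $U$ have a smooth positive density on the $d$-torus. Let $X$ and $W$ be $U$ plus independent noises with Fourier coefficients $(1+|\xi|^2)^{-a/2}$ and $(1+|\xi|^2)^{-b/2}$, followed by unknown diffeomorphisms. For $d=1$ and $a=b=2$ this is Laplace noise. Let $P(c\mid x,u)$ be smooth and positive. Then $A_c$ is, up to the diffeomorphism, an elliptic operator of order $-a$. By elliptic regularity, Assumption 3.2 holds for some $L$ as soon as each $A_c$ is injective, which is completeness given $C=c$. The condition on $r$ holds if $r$ is Hölder of order greater than $t$.

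## 4 Minimax Rates under Latent Shifts

The reason that adaptation can be well-posed is short. If $t\ge a$, then $R$ is bounded on $H^{-a}$ by duality, so
$$\|A_cR(Bh-f_c)\|_0\le L^3\,\|A_c(Bh-f_c)\|_0 .$$
The source residual of a candidate bridge $h$ therefore controls its target error, even when $Bh$ is far from $f_c$. The full rate must also account for rough shifts, missing bridge functions, and errors in the estimated operators.

### 4.1 The Rate

Call a basis $(\varphi_i)$ *localized* if, for each $j\ge 1$, the sets $\{\varphi_i\ne0\}$ with $2^{j-1}<i\le2^j$ have measure at most $L_02^{-j}$ and cover each point at most $L_0$ times. Periodized compactly supported wavelets are localized.

**Theorem 4.1.** Let $a,b>d$ and $s,t\ge0$ with $s+t>0$.

(i) There is a constant $\kappa$ such that the estimator of Section 5 has risk at most $\kappa(\log N)^\kappa\rho(n,N)$ on all of $\mathcal M$. The estimator does not depend on $a,b,s,t$ or $L$.

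(ii) Suppose that $\lambda_i=i^{1/d}$, both bases are localized, and $L$ is large enough. For every $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that
$$
\inf_{\hat\eta}\sup_{\mathcal M}\ \mathbb E\int(\hat\eta-\eta)^2\,\mathrm dQ_X\ \ge\ \kappa_\varepsilon\big(\rho_1+\rho_2+\rho_3+N^{-\varepsilon}\rho_4\big).
$$
If $t\ge a$, this also holds with $\varepsilon=0$.

Part (i) is proved in Appendix A and part (ii) in Appendix B.

Each term of (1.1) dominates for some parameters. The term $\rho_1$ is the cost of ordinary regression in the source, and $\rho_3$ is the cost of learning how the shift appears in $X$. The term $\rho_2$ arises because a rough shift turns fine latent structure, which the labels barely reveal, into coarse changes of the predictor. The term $\rho_4$ reflects the finest latent scale at which the dependence between $X$ and $W$ can be learned.

In particular, excess risk $\epsilon$ requires about $\epsilon^{-1-d/(2a+2s)}+\epsilon^{-(s+a)/(s+t)}$ labels. Given enough unlabeled data, this many suffice up to logarithms for every $b$.

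### 4.2 When Proxies Replace Target Labels

Both corollaries assume the conditions of Theorem 4.1(ii). They are proved in Appendix C.

**Corollary 4.2.** Suppose that $t\ge a$ and $N\ge n^{(2a+2b+d)/(2a+2s+d)}$. The second condition is automatic when $s\ge b$. Then an additional $n$ labeled target observations lower the minimax risk by at most a power of $\log N$. Conversely, if $N=n$, $t\ge\max\{a,s\}$ and $s<b$, they strictly improve its exponent.

For smooth shifts and equal sample sizes, proxies are therefore as good as target labels exactly when the class guarantees a bridge function. The latent regression and the bridge itself are harder to learn.

**Corollary 4.3.** Even if the law of $(U,X,C,W)$ is known, the minimax squared $L^2$ error for $f_c$ is at least of order $n^{-2s/(2a+2s+d)}$. If $s\ge b$, the minimax squared $L^2$ error for the bridge function is at least of order $n^{-2(s-b)/(2a+2s+d)}$.

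Table 1 compares these exponents at the noise order of the Laplace distribution.

| $s$ | $t$ | Adaptation | With target labels | Latent regression, at most | Bridge function, at most |
|---|---|---|---|---|---|
| 2 | 2 | 8/9 | 8/9 | 4/9 | 0 |
| 1 | 2 | 2/3 | 6/7 | 2/7 | may not exist |
| 0 | 2 | 4/9 | 4/5 | 0 | may not exist |
| 3 | 0 | 3/5 | 4/5 | 6/11 | 2/11 |

*Table 1: Exponents of $1/n$ in the squared error, for $d=1$, $a=b=2$ and $N=n$.*

### 4.3 Gaussian Noise

The separation is largest when the problem is severely ill-posed. Let $X,W,U$ lie on the circle, with $U$ uniform under $P$. Use the trigonometric basis on all three spaces, with weight $\lambda=e^{\xi^2}$ at frequency $\xi$. Let $\mathcal G$ be the class of such models that satisfy Assumptions 3.1–3.3 with $s=t=0$ and whose $r$ is a trigonometric polynomial of degree at most $L$.

This class contains wrapped Gaussian noise with variances $\sigma_X^2=2a$ and $\sigma_W^2=2b$, together with the unknown mechanisms that smooth to the same degree. The latent regression is arbitrary.

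**Theorem 4.4.** Let $a,b>0$ and let $L$ be large enough. Up to a factor $N^{o(1)}$, the minimax risk on $\mathcal G$ is
$$n^{-1}+N^{-a/(a+b)},$$
and the estimator of Section 5 attains it. In contrast, no estimator of $f_c$ is uniformly consistent on $\mathcal G$. If $f_c$ is also assumed to be 1-Lipschitz, its minimax squared error is at least of order $1/\log n$.

The proof is given in Appendix C.

## 5 Multiresolution Bridge Function Estimation

Fine components of a bridge affect coarse and fine components of the target predictor differently. We therefore fit an approximate bridge at every resolution, and choose one separately for each frequency block of the predictor. By (3.2), it suffices to estimate $\theta=A_cRf_c$ for a fixed $c$.

**Notation.** Let $\ell=\lceil\log_2N\rceil$, $j'=j+\lceil\log_2\ell\rceil$, and $D_j=\#\{i:\lambda_i\le2^j\}$, with $D_{-1}=0$. Define the column vectors
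$$\Phi_j=(\varphi_i)_{i\le D_j},\qquad\Psi_j=(\psi_i)_{i\le D_j},\qquad\Phi^{(k)}=(\varphi_i)_{D_{k-1}<i\le D_k}.$$
Let $\Delta_kv$ be the vector of coefficients of $v$ in the block $\Phi^{(k)}$. We identify $h\in\mathbb R^{D_j}$ with the function $h^\top\Psi_j$. Norms without a subscript are Euclidean, $L^2$ or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

### 5.1 Fitting Bridges in the Source

Form $\ell+1$ disjoint folds of size $\lfloor N/(\ell+1)\rfloor$ from the unlabeled source sample. For $i=0,\dots,\ell$, let $\hat M_{j,i}$ be the average of $1_c\,\Phi_{j'}(X)\Psi_j(W)^\top$ over fold $i$. Let $\hat y_j$ be the average of $1_c\,\Phi_{j'}(X)Y$ over the labeled sample.

Put $\tau_j=\ell^2\sqrt{D_{j'}/N}$. Call $j\in\{0,\dots,\ell^2\}$ *admissible* if $D_{j'}\le\min\{n,\sqrt N\}$ and the smallest singular value of $\hat M_{j,0}$ is at least $4\tau_j$. For admissible $j$, let $G_j$ be the pseudoinverse of $\hat M_{j,0}$, and compute

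$$
h^0=0,\qquad h^i=h^{i-1}+G_j\big(\hat y_j-\hat M_{j,i}h^{i-1}\big)\quad(1\le i\le\ell),\qquad \hat h_j=h^\ell. \tag{5.1}
$$

Using a fresh fold at each step removes the bias caused by inverting a noisy matrix.

### 5.2 Selecting Bridges in the Target

Fix $0\le k\le\ell^2$ with $D_k\le N$. Let $\hat F_{kj}$ be the target average of $1_c\,\Phi^{(k)}(X)\Psi_j(W)^\top$. Each admissible $j$ gives a candidate $\hat\theta_{kj}=\hat F_{kj}\hat h_j$ for $\Delta_k\theta$. Its noise level is estimated by

$$
\nu_{kj}=\ell^3\left[\|\hat F_{kj}G_j\|_F\Big(\frac1{\sqrt n}+\frac{m_j}{\sqrt N}\Big)+m_j\sqrt{\frac{D_k}{N}}\right],\qquad m_j=\|G_j\hat y_j\|+\frac{\|G_j\|_F}{\sqrt n}.
$$

Add a candidate $j=-1$ with $\hat\theta_{k,-1}=0$ and $\nu_{k,-1}=0$. Select the candidate that minimizes $\Lambda_{kj}+\nu_{kj}$, where
$$
\Lambda_{kj}=\max_{i\ge j}\big(\|\hat\theta_{kj}-\hat\theta_{ki}\|-\nu_{kj}-\nu_{ki}\big)_+
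$$
and the maximum is over candidates. Set all other blocks to zero.

Summing the resulting functions over $c$ estimates the numerator of $\eta$. The same procedure with $Y$ replaced by $1$ estimates the denominator. We let $\hat\eta$ be the ratio clipped to $[0,1]$, and zero where the estimated denominator is not positive. The number of arithmetic operations is polynomial in $N$.

## 6 Discussion

Our results give a precise form to the view that adaptation need not recover the confounder. A smooth shift preserves the norm in which the bridge equation is easy to solve. The predictor can then be learned at the supervised rate even when the bridge itself admits no uniformly consistent estimator. Rough shifts break this property, and (1.1) gives the resulting cost.

The scope of the results has several limits. The concept is finite, and the link conditions are two-sided. The lower bounds hold over a class in which the latent space and the mechanisms are unknown, and the hard instances use the edge from $W$ to $Y$. Known mechanisms, or the absence of that edge, may allow faster rates. When $t<a$, we determine the exponent of $\rho_4$ but not its subpolynomial factor. Finally, the logarithmic constants in the estimator were chosen to simplify the proofs, and we have not tested it empirically.

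## Appendix A: The Upper Bound

The symbol $\lesssim$ hides a constant depending on $a,b,s,t,d,L,L_0$ and $|\mathcal C|$. The symbol $\lessapprox$ also hides a power of $\ell$. Since the risk is at most one and $\rho\ge1/N$, we may assume that $N$ is large.

Fix $c$, and drop the indices $c,j,k$ where they are clear. Let $M,y,F$ be the expectations of $\hat M_{j,i},\hat y_j,\hat F_{kj}$, and put $E_i=\hat M_{j,i}-M$. By (3.2), $Mh$ and $y$ are the first $D_{j'}$ coefficients of $ABh$ and $Af$, and $Fh=\Delta_kARBh$. Assumption 3.3 gives $r\le L$, and hence $q(x,c,w)\le L^2$.

### A.1 Stochastic Error

We use Bernstein's inequality in two forms. Suppose that a Hilbert-valued $Z$ has $\|Z\|\le H$ and $\mathbb E\|Z\|^2\le v^2$. Then the mean of $m$ independent copies is within $O(v\sqrt{z/m}+Hz/m)$ of $\mathbb EZ$, except with probability $2e^{-z}$ (Pinelis, 1994). For $D\times D'$ matrices the same holds in operator norm, with $v^2=\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}$ and failure probability $(D+D')e^{-z}$ (Tropp, 2012).

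Suppose that $D_{j'}\le\min\{n,\sqrt N\}$. For fixed $\Gamma$ and $h$ of compatible sizes, each of the following holds with probability at least $1-N^{-2}$:

$$
\begin{aligned}
\|E_i\|&\le\tau_j, & \|\Gamma(\hat y-y)\|&\lesssim\ell\,\|\Gamma\|_F/\sqrt n,\\
\|\Gamma E_ih\|&\lesssim\ell^2\|\Gamma\|_F\|h\|/\sqrt N,\qquad & \|(\hat F-F)\Gamma\|_F&\lesssim\ell\sqrt{D_k/N}\,\|\Gamma\|_F .
\end{aligned}\tag{A.1}
$$

Indeed, take $z\asymp\ell$ and normalize $\|\Gamma\|_F=\|h\|=1$. By (3.1) and the density bounds, the pairs $(v^2,H)$ are, in reading order and up to constants, $(D_{j'},D_{j'})$, $(1,\sqrt{D_{j'}})$, $(1,D_{j'})$ and $(D_k,\sqrt{D_kD_j})$. The folds have size of order $N/\ell$, so the first deviation is $O(\tau_j/\ell)$.

For admissible $j$ we have $\|G\|\le1/(4\tau_j)$, and so $\|G\|_F\le\sqrt N/\ell^2$. When $\|E_0\|\le\tau_j$, the matrix $S=E_0G$ has norm at most $1/4$. In that case define
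$$\bar h=G(I-S)^{-1}y,\qquad\bar\theta_{kj}=F\bar h .$$

**Lemma A.1.** With probability at least $1-1/N$, we have $\|E_i\|\le\tau_j$ for all $i$ and all $j\le\ell^2$ with $D_{j'}\le\min\{n,\sqrt N\}$. On the same event, for all processed blocks $k$ and admissible $j$,
$$
\|\hat\theta_{kj}-\bar\theta_{kj}\|\le\nu_{kj}\lessapprox\|FG\|_F\Big(\frac1{\sqrt n}+\frac{\|Gy\|}{\sqrt N}\Big)+\sqrt{\frac{D_k}N}\Big(\|Gy\|+\frac{\|G\|_F}{\sqrt n}\Big).
$$

*Proof.* Since $G\hat M_{j,0}=I$, the recursion (5.1) reads $h^i=G(E_0-E_i)h^{i-1}+G\hat y$. As $\|G(E_0-E_i)\|\le1/2$, we get $\|h^i\|\le2\|G\hat y\|\le2m_j$. Unrolling the recursion gives

$$
\hat\theta_{kj}-\bar\theta_{kj}=(\hat F-F)\hat h+FG\sum_{i=0}^{\ell-1}S^i(\hat y-y)-\sum_{i=1}^{\ell}FGS^{\ell-i}E_ih^{i-1}-FGS^\ell(I-S)^{-1}y .
$$

The matrices $G$ and $S$ depend only on fold $0$. The vector $h^{i-1}$ is independent of fold $i$, and $\hat h$ is independent of the target sample. We may therefore apply (A.1) conditionally to the first three terms. The last term is $O(N^{-2}\|FG\|)$. Summing the geometric series yields

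$$
\|\hat\theta_{kj}-\bar\theta_{kj}\|\lesssim\ell\,m_j\sqrt{D_k/N}+\|FG\|_F\big(\ell/\sqrt n+\ell^2m_j/\sqrt N\big).
$$

Applying (A.1) with $\Gamma=G$ also gives
$$\|(\hat F-F)G\|_F\lesssim\ell\sqrt{D_k/N}\,\|G\|_F,\qquad m_j\lesssim\|Gy\|+\ell\|G\|_F/\sqrt n .$$

Recall that $\|G\|_F/\sqrt n\le m_j$ and $\|G\|_F\le\sqrt N/\ell^2$. Replacing $\|FG\|_F$ by $\|\hat FG\|_F$ in the error bound therefore costs $O(\ell^2m_j\sqrt{D_k/N})$. So the error is $O(\nu_{kj}/\ell)$, which is at most $\nu_{kj}$ for large $N$.

The reverse replacement in the definition of $\nu_{kj}$, followed by the bound on $m_j$, gives the second inequality. We used $O(\ell^5)$ events, each failing with probability at most $N^{-2}$. ∎

We work on this event from now on. Put $\bar\theta_{k,-1}=0$ and $b_{kj}=\max_{i\ge j}\|\bar\theta_{ki}-\Delta_k\theta\|$, the maximum being over candidates. Then $\Lambda_{kj}\le2b_{kj}$.

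If $\hat\jmath$ is the selected candidate and $j$ is any candidate, then
$$\|\hat\theta_{k\hat\jmath}-\hat\theta_{kj}\|\le\Lambda_{k,\min\{j,\hat\jmath\}}+\nu_{kj}+\nu_{k\hat\jmath}\le2(\Lambda_{kj}+\nu_{kj}).$$
Consequently,

$$
\|\hat\theta_{k\hat\jmath}-\Delta_k\theta\|\le5b_{kj}+3\nu_{kj}. \tag{A.2}
$$

### A.2 Approximation Error

Write $J=2^j$, $K=2^k$, $t_-=\min\{a,t\}$ and $t_+=\min\{s,t\}$. Since $R$ is self-adjoint, it is bounded on $H^{-t_-}$ as well as on $H^{t_+}$. Assumption 3.2 then gives

$$
\|\Delta_kARg\|\lesssim K^{-(a+\sigma)}\|g\|_\sigma,\qquad\sigma\in\{-t_-,t_+\}. \tag{A.3}
$$

This is the only place where the smoothness of the shift is used. Define

$$
\beta(K,J)=\min_{\sigma\in\{-t_-,t_+\}}K^{-(a+\sigma)}J^{\sigma-s}=K^{-a}J^{-s}\begin{cases}(K/J)^{t_-},&K\le J,\\(J/K)^{t_+},&K\ge J.\end{cases}
$$

This function is nonincreasing in $J$.

**Lemma A.2.** The smallest singular value of $M$ is $\gtrsim J^{-(a+b)}$. For admissible $j$, we have $\|\bar\theta_{kj}-\Delta_k\theta\|\lesssim\beta(K,J)$ and

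$$
\nu_{kj}\lessapprox\beta(K,J)\min\{K,J\}^{d/2}\Big(\frac{J^{a+s}}{\sqrt n}+\frac{J^{a+b}}{\sqrt N}\Big)+\frac{K^{d/2}}{\sqrt N}\Big(1+J^{b-s}+\frac{J^{a+b+d/2}}{\sqrt n}\Big). \tag{A.4}
$$

*Proof.* Let $h\in\mathbb R^{D_j}$. Assumption 3.2 gives $\|ABh\|\ge L^{-2}\|h\|_{-a-b}$. The coefficients of $ABh$ beyond index $D_{j'}$ have norm at most
$$(\ell J)^{-a}\|ABh\|_a\le L^2(\ell J)^{-a}\|h\|_{-b}\le L^2\ell^{-a}\|h\|_{-a-b}.$$
For large $N$ it follows that $\|Mh\|\gtrsim\|h\|_{-a-b}\ge J^{-(a+b)}\|h\|$. This proves the first claim.

Now let $j$ be admissible. The matrix $\hat M_{j,0}G$ is an orthogonal projection, so $\|MG\|\le5/4$. Hence $\|Gz\|_{-a-b}\lesssim\|z\|$ for every $z$. This gives

$$
\|G\|\lesssim J^{a+b},\qquad\|BGz\|_\sigma\lesssim J^{a+\sigma}\|z\|\quad(-a\le\sigma\le s). \tag{A.5}
$$

Let $h^\circ$ consist of the first $D_j$ coefficients of $B^{-1}f\in H^{s-b}$. This is defined even when $B^{-1}f$ is not a function. Then $\|h^\circ\|\lesssim1+J^{b-s}$ and $\|Bh^\circ-f\|_\sigma\lesssim J^{\sigma-s}$ for $-a\le\sigma\le s$. In particular, $\|y-Mh^\circ\|\lesssim J^{-a-s}$.

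Since $GM=I-GE_0$, we have $G(I-S)^{-1}M=(I-GE_0)^{-1}GM=I$. Therefore
$$\bar h-h^\circ=G(I-S)^{-1}(y-Mh^\circ).$$
By (A.5), $\|B\bar h-f\|_\sigma\lesssim J^{\sigma-s}$. Applying (A.3) to $g=B\bar h-f$ proves the second claim.

Finally, (A.3) and (A.5) give $\|FG\|\lesssim J^{a+s}\beta(K,J)$, and $FG$ has rank $\lesssim\min\{K,J\}^d$. We also have $\|G\|_F\lesssim J^{a+b+d/2}$ and
$$\|Gy\|\le\|GMh^\circ\|+\|G\|\,\|y-Mh^\circ\|\lesssim1+J^{b-s}.$$
Substituting these bounds in Lemma A.1 and using $N\ge n$ gives (A.4). ∎

### A.3 Proof of Theorem 4.1(i)

Put $\tilde n=n/\ell^{2d+5}$, $\tilde N=N/\ell^{2d+5}$ and $\delta^2=\rho(\tilde n,\tilde N)$. Then $\delta^2\lessapprox\rho(n,N)$, so we may assume $\delta\le1$. Define
$$J_0=\delta^{-1/(a+s)},\qquad J_1=\delta^{-1/(s+t_-)}\ge J_0,\qquad K_1=\delta^{-1/(a+t_+)}\ge J_0 .$$
The four terms of $\rho$ give, in order,

$$
J_0^d\le\delta^2\tilde n,\qquad J_1^{2(a+s)}\le\tilde n,\qquad K_1^d\le\delta^2\tilde N,\qquad J_1^{2(a+b)+d}\le\tilde N. \tag{A.6}
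$$

When $t>a$ the second inequality follows from the first, and when $t>s$ the third does.

**Choice of resolution.** Consider the path in the $(K,J)$ plane from $(1,J_1)$ to $(J_0,J_0)$ to $(K_1,1)$, whose two segments are straight in logarithmic coordinates. On each segment $\log\beta$ is affine, and $\beta=\delta$ at the three vertices. So $\beta=\delta$ along the whole path.

For $K=2^k\le K_1$, choose a point $(K,J_*)$ on the path and let $j=\lceil\log_2J_*\rceil$. By (A.6), $j,k\lesssim\ell$ and $D_k\le N$, so block $k$ is processed. We also have $D_{j'}\lesssim(\ell J_1)^d$. Since $a>d$, (A.6) gives $D_{j'}\le\min\{n,\sqrt N\}$ for large $N$. Moreover,
$$J^{a+b}\tau_j\lesssim\ell^{2+d/2}J_1^{a+b+d/2}/\sqrt N\le\ell^{-1/2}.$$
By Lemma A.2 and $\|E_0\|\le\tau_j$, the level $j$ is admissible. Since $\beta$ is nonincreasing in $J$, we have $b_{kj}\lesssim\delta$.

**Noise along the path.** Rounding $J_*$ changes (A.4) only by a constant factor. Each of its five terms is a monomial in $(K,J)$ on each segment, and so is largest at a vertex. We bound them using (A.6).

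1. The quantity $\min\{K,J\}^{d/2}J^{a+s}/\sqrt n$ takes the values $J_1^{a+s}/\sqrt n$, $J_0^{d/2}/(\delta\sqrt n)$ and $1/\sqrt n$ at the vertices. Each is at most one.
2. The quantity $\min\{K,J\}^{d/2}J^{a+b}/\sqrt N$ is at most $J_1^{a+b+d/2}/\sqrt N\le1$.
3. The term $K^{d/2}/\sqrt N$ is at most $K_1^{d/2}/\sqrt N\le\delta$.
4. The term $K^{d/2}J^{b-s}/\sqrt N$ is at most $J^{-(a+s)}\le\delta$ at the first two vertices. At the third it equals term 3.
5. The term $K^{d/2}J^{a+b+d/2}/\sqrt{nN}$ is at most $J_0^{d/2}/\sqrt n\le\delta$ at the first two vertices. At the third it is at most term 3.

Thus $\nu_{kj}\lessapprox\delta$. By (A.2), every block with $K\le K_1$ has error $\lessapprox\delta$.

**Remaining blocks.** For $K>K_1$, use the candidate $j=-1$. By (A.3) with $\sigma=t_+$ and Lemma A.2, $b_{k,-1}\lesssim K^{-(a+t_+)}$. The same bound holds for the error of a block that is set to zero. The squares of these errors sum to $O(\delta^2)$. Hence the estimate of $\theta$ has squared error $\lessapprox\delta^2$.

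**The ratio.** The argument also applies to $Y=1$, because $\|1\|_s=\|B\psi_1\|_s\le L$. Let $\mathcal E_1(x)$ and $\mathcal E_2(x)$ be the absolute errors of the numerator and the denominator. Treating the cases $\mathcal E_2\ge q/2$ and $\mathcal E_2<q/2$ separately gives $|\hat\eta-\eta|\le2(\mathcal E_1+\mathcal E_2)/q$. Since $q\ge1/L$, the loss is $\lessapprox\delta^2$. The failure events contribute $O(1/N)=O(\rho)$. ∎

## Appendix B: The Lower Bound

Dividing $a,b,s,t$ by $d$, we may take $d=1$, $\lambda_i=i$ and $a,b>1$. Let $C$ be uniform and independent of all other variables. This multiplies each $A_c$ by a constant, so we omit $C$.

### B.1 A Family of Models

Let $U=(u_1,u_2,\dots)$ consist of independent uniform signs under $P$, and let $(e_i)$ be its Haar basis. Thus $e_1=1$ forms level $0$. For $l\ge1$, *level* $l$ has indices $2^{l-1}<i\le2^l$ and spans the products of $u_l$ with functions of $u_1,\dots,u_{l-1}$. Define

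$$
p_X(x\mid u)=1+\gamma\sum_{l\ge1}2^{-al}\sum_{i\text{ in level }l}\varphi_i(x)e_i(u),
$$

and define $p_W$ in the same way with $b$ and $\psi_i$. By Cauchy–Schwarz, the inner sum is at most $\sqrt{L_0}\,2^l$ in absolute value. Fix $\gamma>0$ so that, for both kernels, the absolute contributions of the levels $l\ge1$ total at most $1/100$. The corresponding operators satisfy $A_0e_i=\gamma2^{-al}\varphi_i$ and $B_0\psi_i=\gamma2^{-bl}e_i$ on level $l\ge1$.

Every model below has the following form.

- Given $U$, the variables $X$ and $W$ are independent, with densities within $1/50$ of one. Their operators are $A=A_0T$ and $B=T'B_0$. Here $T$ and $T'$ preserve every level, and they and their inverses have $L^2$ norm at most $2$.
- The function $r-1$ lies in one level $l\ge1$, with $|r-1|\le2^{-(l-1)t}/2$.
- The label is binary, with $P(Y=1\mid u,w,x)=\tfrac12+g(u)/p(w\mid u)$. Here $g$ lies in one level $l'\ge1$, with $|g|\le2^{-(l'-1)s}/4$.

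Then $f=\frac12+g$. Multiplication by $r-1$ preserves each level above $l$ and the span of the remaining levels. Its norm on $H^\sigma$ is therefore $\lesssim2^{l\sigma}\|r-1\|_\infty\lesssim1$ for $0\le\sigma\le t$. So all these models lie in $\mathcal M$ once $L$ is large enough.

Direct integration gives

$$
p(x,w,y)=\tfrac12p(x,w)+(2y-1)\,Ag(x),\qquad\eta=\tfrac12+\frac{A(rg)}{Ar}. \tag{B.1}
$$

All sampling densities are at least $1/5$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the data laws of two such models satisfy

$$
\mathrm{KL}\lesssim n\|Ag-A'g'\|^2+N\|p_{XW}-p'_{XW}\|^2+N\|q_{XW}-q'_{XW}\|^2. \tag{B.2}
$$

Since $q(x)$ is close to one, the loss is comparable to the squared $L^2(\mu_X)$ error.

Fix a large integer $j$ and put $K=2^j$. A *cell* is a value of $(u_1,\dots,u_j)$. Let $\omega$ range over the $\pm1$-valued functions of the cell, and let $d_H(\omega,\omega')$ be the fraction of cells on which two of them differ.

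We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5 and Lemma 2.9). The minimax risk is $\gtrsim\Delta^2$ if two models have $\mathrm{KL}\le1$ and predictors at distance $\gtrsim\Delta$. The same holds if a family indexed by $\omega$ has pairwise $\mathrm{KL}\le K/100$ and $\|\eta_\omega-\eta_{\omega'}\|^2\gtrsim\Delta^2d_H(\omega,\omega')$. In each construction, $K$ is a sufficiently large constant multiple of the stated order.

### B.2 The Terms $\rho_1$ and $\rho_2$

Both constructions use $A_0$ and $B_0$.

For $\rho_1$, take $r=1$ and $g=K^{-s}\omega u_{j+1}/4$. Then $\mathrm{KL}\lesssim nK^{-2(a+s)}$ and $\|\eta_\omega-\eta_{\omega'}\|^2\asymp K^{-2(a+s)}d_H$. Taking $K\asymp n^{1/(2a+2s+1)}$ gives $\rho_1$.

For $\rho_2$, take $r=1+K^{-t}u_{j+1}/2$ and $g=\pm K^{-s}u_{j+1}/4$. The two models share $Q_X$ and have $\mathbb E_q[Y]=\frac12\pm K^{-s-t}/8$. Their predictors are therefore at distance $\gtrsim K^{-s-t}$, while $\mathrm{KL}\lesssim nK^{-2(a+s)}$. Taking $K\asymp n^{1/(2a+2s)}$ gives $\rho_2$.

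### B.3 The Term $\rho_3$

An accurate proxy could reveal a change in $r$ alone, so we change the two mechanisms along with it. Split each kernel into a part "lo" with levels at most $j$ and a part "hi" with the remaining levels. With $\vartheta=(3+\omega)/2\in\{1,2\}$, take

$$
r=1+\tfrac14K^{-t}\vartheta u_{j+1},\quad g=\tfrac14u_1,\quad p(x\mid u)=p_X^{\rm lo}+\vartheta p_X^{\rm hi},\quad p(w\mid u)=p_W^{\rm lo}+p_W^{\rm hi}/\vartheta .
$$

Here $T$ and $T'$ multiply the levels above $j$ by $\vartheta$ and $1/\vartheta$, respectively.

On each cell the low parts are constant in $u$ and the high parts have mean zero. So $Ag$ and $p_{XW}$ do not depend on $\omega$, and

$$
q_{XW}-p_{XW}=\tfrac14K^{-t}\int u_{j+1}\Big[p_X^{\rm lo}p_W^{\rm hi}+p_X^{\rm hi}\big(\vartheta^2p_W^{\rm lo}+\vartheta p_W^{\rm hi}\big)\Big]\mathrm dP(u).
$$

Only the second summand depends on $\omega$. For fixed $w$, its integral is the image of a bounded function under the operator with kernel $p_X^{\rm hi}$, which has norm $\lesssim K^{-a}$. Hence $\mathrm{KL}\lesssim NK^{-2(a+t)}$.

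For two of these models, put $z=\frac14K^{-t}(\vartheta^2-\vartheta'^2)u_{j+1}$. Then $Ar-A'r'=A_0z$ and $A(rg)-A'(r'g)=\frac14A_0(u_1z)$. By (B.1),

$$
(\eta-\eta')\,Ar=\tfrac14A_0(u_1z)-(\eta'-\tfrac12)A_0z .
$$

Since $\int r'g\,\mathrm dP=0$ and the kernel is within $1/50$ of one, $|\eta'-\frac12|\le1/100$. Both $z$ and $u_1z$ lie in level $j+1$, so their images under $A_0$ have equal norms. It follows that $\|\eta-\eta'\|^2\gtrsim K^{-2(a+t)}d_H$. Taking $K\asymp N^{1/(2a+2t+1)}$ gives $\rho_3$.

### B.4 The Term $\rho_4$ when $t\ge a$

Take $B=B_0$, $r=1+u_1/2$, $g=K^{-s}u_{j+1}/4$, and
$$Tv=v+\tfrac12\langle v,u_1u_{j+1}\rangle\,\omega u_{j+1}.$$
The kernel of $A=A_0T$ is $p_X(x\mid u)+\frac12A_0(\omega u_{j+1})(x)\,u_1u_{j+1}$. It is a density within $1/50$ of one.

Since $Tg=g$ and $Tr=r$, neither $Ag$ nor $Ar$ depends on $\omega$. On the other hand,
$$A(rg)=A_0(rg)+\tfrac1{16}K^{-s}A_0(\omega u_{j+1}),$$
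so $\|\eta_\omega-\eta_{\omega'}\|^2\asymp K^{-2(a+s)}d_H$.

The parts of $p_{XW}$ and $q_{XW}$ that depend on $\omega$ are
$$\tfrac12A_0(\omega u_{j+1})(x)\,B_0^*(\varrho\,u_1u_{j+1})(w),$$
with $\varrho=1$ and $\varrho=r$, respectively. The function $\varrho\,u_1u_{j+1}$ lies in level $j+1$, so $\mathrm{KL}\lesssim NK^{-2(a+b)}$. Taking $K\asymp N^{1/(2a+2b+1)}$ gives the lower bound $N^{-2(s+a)/(2a+2b+1)}$.

### B.5 The Term $\rho_4$ when $t<a$

We hide the sign of the covariance between $r(U)$ and $Y$ along a chain of random directions. We use the following result.

**Lemma B.1 (Information percolation).** Attach independent uniform signs to the vertices of a finite multigraph. Suppose that each edge $e$ yields a conditionally independent observation, with law $P_{e,+}$ or $P_{e,-}$ according to the product of the signs at its ends. Keep each edge independently with probability $\min\{1,H_e^2\}$, where $H_e^2=\int(\sqrt{\mathrm dP_{e,+}}-\sqrt{\mathrm dP_{e,-}})^2$. Then the conditional mutual information of two signs, given all observations, is at most $\log2$ times the probability that kept edges connect their vertices.

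This is Theorem 2 of Polyanskiy and Wu (2020), combined with the bound $H_e^2$ on the contraction coefficient of a binary-input channel (Polyanskiy and Wu, 2017).

**The models.** Fix an integer $m\ge2$. Implicit constants in this subsection may depend on $m$, but $L$ does not. Put $j_*=j+m+2$ and $\chi_i=u_{j+1+i}\,u_{j_*}$ for $0\le i\le m$.

Draw independent uniform signs $\xi_0$, $\xi_m$, and $\xi_{i,\alpha}$ for $0<i<m$ and each cell $\alpha$. Write $\xi_{0,\alpha}=\xi_0$ and $\xi_{m,\alpha}=\xi_m$. Let $v_i$ equal $\xi_{i,\alpha}\chi_i$ on cell $\alpha$. The functions $v_0,\dots,v_m$ are orthonormal and lie in level $j_*$. Take $B=B_0$ and

$$
T=I-\frac12\sum_{i=1}^mv_{i-1}\langle v_i,\cdot\rangle,\qquad r=1+\frac{2^{-j_*t}}2\chi_0,\qquad g=\frac{2^{-j_*s}}8\,\xi_m\sum_{i=0}^m2^{i-m}v_i .
$$

We have $\|T-I\|\le1/2$. The kernel of $A=A_0T$ differs from $p_X$ by $O(K^{1-a})$ uniformly. For large $K$ these models therefore have the form required in Section B.1.

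By telescoping, $Tg=2^{-j_*s}\chi_m/8$. Also $Tr=r$. So $Ag$ and $Q_X$ do not depend on the signs, whereas

$$
\mathbb E_q[Y]=\tfrac12+2^{-m-4}\,2^{-j_*(s+t)}\,\xi_0\xi_m. \tag{B.3}
$$

**The graph.** The vertices are the independent signs. For $1\le i\le m$ and cells $\alpha,\alpha'$, an edge $e=(i,\alpha,\alpha')$ joins $\xi_{i-1,\alpha}$ to $\xi_{i,\alpha'}$. Let $s_e$ be the product of these two signs.

Each of the three sampling densities is a fixed function, bounded below by $1/5$, plus $\sum_es_e\zeta_e$, where

$$
\zeta_e(x,w)=-\tfrac12A_0(1_\alpha\chi_{i-1})(x)\,B_0^*(\varrho\,1_{\alpha'}\chi_i)(w).
$$

Here $\varrho=1$ in the source and $\varrho=r$ in the target. For labeled observations, (B.1) contributes a further factor $1/2$.

The functions $1_\alpha\chi_{i-1}$ and $\varrho\,1_{\alpha'}\chi_i$ are bounded, are each supported on one cell, have mean zero, and depend only on the first $j_*$ signs of $U$. Each is thus a combination of the Haar functions of levels $j+1,\dots,j_*$ supported in its cell. There are $O(1)$ of these, and the coefficients are $O(K^{-1/2})$.

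Let $S_\alpha$ and $S'_{\alpha'}$ be the unions of the supports of the corresponding basis functions on $X$ and $W$, and put $S_e=S_\alpha\times S'_{\alpha'}$. Localization and (3.1) give

$$
|\zeta_e|\lesssim K^{-(a+b)}1_{S_e},\qquad\int\zeta_e=0,\qquad(\mu_X\otimes\mu_W)(S_e)\lesssim K^{-2},\qquad\sum_e1_{S_e}\lesssim1 .
$$

**Splitting the observations.** Choose a small constant $\gamma'>0$. For large $K$, each sampling density is the sum of the nonnegative functions $\gamma'1_{S_e}+s_e\zeta_e$ and a nonnegative remainder that does not depend on the signs. We reveal the mixture component of every observation, which can only help the estimator.

The component masses do not depend on the signs, because $\int\zeta_e=0$. The number $N_e$ of observations assigned to edge $e$ has mean $\lesssim N/K^2$. Given the assignments, we are in the setting of Lemma B.1, with $H_e^2\lesssim N_eK^{-2(a+b)}$.

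**Counting paths.** Any path from $\xi_0$ to $\xi_m$ begins with a self-avoiding path of $m$ edges. The vertex $\xi_0$ has degree $K^2$ and the interior vertices have degree $2K$. So there are at most $K^2(2K)^{m-1}$ such initial paths.

Each observation is assigned to at most one edge, so $\mathbb E\prod N_e\le\prod\mathbb EN_e$ over distinct edges. The probability that $\xi_0$ and $\xi_m$ are connected is therefore

$$
\lesssim K^{m+1}\big(NK^{-2(a+b)-2}\big)^m=K\big(NK^{-2(a+b)-1}\big)^m .
$$

This is at most $1/8$ for a suitable $K\asymp N^{1/(2a+2b+1-1/m)}$.

**Conclusion.** Let $\mathcal D$ denote the data and the assignments. Flipping all signs preserves the law of $\mathcal D$, so each single sign is independent of $\mathcal D$. Hence
$$I(\xi_0\xi_m;\mathcal D)\le I(\xi_0,\xi_m;\mathcal D)=I(\xi_0;\xi_m\mid\mathcal D)\le\tfrac18\log2 .$$
By Fano's inequality, every guess of $\xi_0\xi_m$ is wrong with probability at least $1/4$.

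An estimator $\hat\eta$ yields the estimate $\int\hat\eta\,\mathrm dQ_X$ of $\mathbb E_q[Y]$, whose squared error is at most the loss of $\hat\eta$. By (B.3), the minimax risk is therefore
$$\gtrsim K^{-2(s+t)}\asymp N^{-2(s+t)/(2a+2b+1-1/m)}.$$
For large enough $m$ this is at least $N^{-\varepsilon}\rho_4$. Together with Sections B.2–B.4, this proves Theorem 4.1(ii). ∎

## Appendix C: Comparisons and Gaussian Noise

### C.1 Proof of Corollary 4.2

Adding $n$ labeled target observations adds a term $n\|A(rg)-A'(r'g')\|^2$ to (B.2). This term is $\lesssim nK^{-2(a+s)}$ in the construction for $\rho_1$, and $\lesssim nK^{-2(a+t)}$ in the construction for $\rho_3$. So $\rho_1+\rho_3$ remains a lower bound. Under the stated conditions, $\rho_2\le1/n\le\rho_1$ and $\rho_4\le\rho_1$. The first claim now follows from Theorem 4.1(i).

With target labels, the coefficients of the numerator and denominator of $\eta$ can be estimated by sample means with variance $O(1/n)$. Both functions lie in a ball of $H^{a+t_+}$. Truncated series estimates, combined as in Section A.3, therefore attain the rate $n^{-2(a+t_+)/(2(a+t_+)+d)}$. For $t\ge\max\{a,s\}$ this equals $\rho_1$. When $N=n$ and $s<b$, it is polynomially smaller than $\rho_4$. ∎

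### C.2 Proof of Corollary 4.3

In the construction for $\rho_1$, the law of $(U,X,C,W)$ is fixed. In the normalization $d=1$, the latent regressions are at squared distance $\asymp K^{-2s}d_H$. The bridge functions $B_0^{-1}f$ are at squared distance $\asymp K^{2(b-s)}d_H$. The same choice of $K$ gives both bounds. ∎

### C.3 Proof of Theorem 4.4

**Upper bound.** Fix $0<\varepsilon<\min\{a,b\}$. The weights satisfy (3.1) with $d=\varepsilon$. We follow Appendix A with $s=0$ and $t=a-\varepsilon$, so that $t_+=0$ and $t_-=a-\varepsilon$. Only (A.3) needs to be checked, and it holds as stated for $\sigma=0$.

Multiplication by $r$ moves each frequency by at most $L$. For $|l|\le L$ we have $e^{-a(\xi+l)^2}\lesssim e^{-(a-\varepsilon)\xi^2}$. So $R$ maps $H^{-a+\varepsilon}$ boundedly into $H^{-a}$, and $\|ARg\|\lesssim\|g\|_{-a+\varepsilon}$. This is (A.3) for $\sigma=-t_-$, with an extra factor $K^\varepsilon$.

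Section A.3 needs this case only for $K\le K_1\le N^{1/(2a)}$. The risk is therefore

$$
\lessapprox N^{\varepsilon/a}\Big(n^{-\frac{2a}{2a+\varepsilon}}+n^{-\frac{a-\varepsilon}a}+N^{-\frac{2(a-\varepsilon)}{2(a+b)+\varepsilon}}\Big).
$$

The estimator does not depend on $\varepsilon$, so letting $\varepsilon\to0$ proves the upper bound.

**Lower bound.** Start from the wrapped Gaussian kernels, which have Fourier multipliers $e^{-a\xi^2}$ and $e^{-b\xi^2}$ and are bounded above and away from zero. Generate $Y$ as in Section B.1, with $|g|\le\gamma$ for a small constant $\gamma$. Then (B.1) and (B.2) still hold. The constant functions $g=\pm\gamma/\sqrt n$ give the term $1/n$.

Next take $r=1+\frac12\cos u$ and $g=\gamma\cos(\xi u)$ for a large integer $\xi$. Form a second model by adding $e^{-a(\xi+1)^2}\cos((\xi+1)(x-u))$ to the kernel of $X$. This scales the multiplier at frequency $\xi+1$ by $3/2$, so both models lie in $\mathcal G$.

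The functions $Ag$ and $Ar$ are unchanged. Since $rg$ has a component at frequency $\xi+1$, the predictors are at distance $\gtrsim e^{-a(\xi+1)^2}$. The densities $p_{XW}$ and $q_{XW}$ change by $O(e^{-(a+b)\xi^2})$. Taking $\xi=\sqrt{\log N/(2a+2b)}+O(1)$ makes $\mathrm{KL}\le1$. The minimax risk is then at least $N^{-a/(a+b)}e^{-O(\sqrt{\log N})}$.

**Latent regression.** With the Gaussian kernels and $r=1$, the models $g=\pm\gamma\cos(\xi u)$ have $\mathrm{KL}\lesssim ne^{-2a\xi^2}$. This is at most one for a suitable $\xi\asymp\sqrt{\log n}$, while the two latent regressions stay a constant distance apart. So no estimator of $f_c$ is uniformly consistent. The 1-Lipschitz pair $g=\pm\gamma\cos(\xi u)/\xi$ gives the bound $1/\log n$. ∎
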